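# Nearly optimal evaluation bounds for monotone equations with clustered Jacobian singular values

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient methods for monotone equations are often designed by analogy with linear systems, where a clustered spectrum gives fast convergence. This paper determines, up to logarithmic factors, what bounds on the singular values are worth for nonlinear systems with nonsymmetric Jacobians. Let $F$ be Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, and let the $j$th singular value of its Jacobian be at most a known number $s_j$ almost everywhere. Put $s_{n+1}=\mu$ and $Q=\min_j js_j/\mu$. A deterministic derivative-free method halves a given bound on the distance to the solution with $O(Q\log^3(2s_1/\mu))$ evaluations of $F$. Conversely, for every dimension and every such sequence of bounds, each deterministic method needs $\Omega(Q/\log^2(2Q))$ evaluations in the worst case. The singular vectors may vary arbitrarily, and the Jacobian need not be continuous. Only evaluations of $F$ are counted.

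**AMS subject classifications (2020):** Primary 65H10; Secondary 47H05, 90C60.

**Keywords:** Monotone equations; Singular values; Clustering; Evaluation complexity; Cutting planes.

## 1 Introduction

Consider the system

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

where $\mathcal C\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

The map is monotone if $\mu=0$ and $\mu$-strongly monotone if $\mu>0$. A derivative-free method learns about $F$ only by evaluating it.

Many such methods combine a conjugate gradient (CG) direction with the projection step of Solodov and Svaiter [17]. Their design draws on the linear theory. For a symmetric positive definite system, $r$ large eigenvalues cost CG only $r$ additional iterations [2], and clustering at a point gives superlinear convergence [18]. With this motivation, Ahmed et al. [1] chose the Dai–Kou parameter with the aim of clustering the eigenvalues of a direction matrix. They proved global convergence, but no rate. In the linear theory, the speed comes from the spectrum of the system itself. This raises the question of whether a favorable Jacobian spectrum makes the nonlinear problem (1) easier for any method, and by how much.

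Two general bounds are classical when $F$ is $M$-Lipschitz and $\mu>0$. Extragradient-type methods use $O(M/\mu)$ evaluations per digit of accuracy [14]. Cutting plane methods depend only logarithmically on $M/\mu$, but their cost grows at least linearly with $n$; see [12, 13]. The quasi-Newton method of Jiang and Mokhtari [7] is globally superlinear, with a dimension-dependent rate and a Lipschitz condition on the Jacobian.

Spectral refinements have mainly been studied for gradient maps. Kelner et al. [8] treated clusters attached to fixed orthogonal subspaces. Liu et al. [10] treated decaying eigenvalues for quadratics and for functions with Lipschitz Hessians. Doikov et al. [5] used leading Hessian eigenvectors as a preconditioner. In a related direction, Zhang and Sra [19] treated objectives with finitely many unknown smooth pieces.

We assume only that the singular values of the Jacobian, in decreasing order, satisfy

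$$\sigma_j(F'(x))\le s_j,\qquad j=1,\dots,n,\quad\text{for almost every }x\in\mathbb R^n, \tag{3}$$

where $s_1\ge\dots\ge s_n\ge\mu>0$. With $s_{n+1}=\mu$, define

$$Q=\min_{1\le j\le n+1}\frac{j\,s_j}{\mu}. \tag{4}$$

We show that, up to logarithmic factors, $Q$ is the number of evaluations a deterministic method needs to halve a known bound on the distance to the solution. The two classical bounds are the terms $j=1$ and $j=n+1$.

**Remark 1.** Suppose that all but $r$ singular values lie in $[\mu,L]$ and the others are at most $M\ge L$. Then

$$Q=\min\{M/\mu,\ (r+1)L/\mu,\ n+1\}.$$

For fixed $r$ and $L/\mu$, our bound is polylogarithmic in $M/\mu$ and independent of $n$. On the other hand, the outliers multiply the cost by about $r$, whereas they add $r$ to the cost of linear CG.

The objectives of this article are the following:

- To prove that (3) confines suitably weighted values of a monotone map to nearly low-dimensional sets, even when the singular vectors move (Lemma 1).
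- To attain the bound $Q$, up to logarithms, when $\mu>0$, the numbers $\mu,s_j$ and an initial distance bound are known, and $F$ can be evaluated throughout $\mathbb R^n$ (Theorem 1).
- To prove a lower bound for all deterministic methods that matches up to logarithms (Theorem 2).
- To obtain both bounds for the residual when $\mu=0$ and $\mathcal C=\mathbb R^n$ (Corollary 1).

Section 2 derives the method and Section 3 analyzes it. Section 4 constructs the worst-case systems, and Section 5 concludes. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

## 2 Inspiration and algorithm

We work under two assumptions.

**Assumption 1.** Inequality (2) holds with a known $\mu>0$. The zero $x^*$ of $F$ lies in $\mathcal C$, and a point $z_0$ and a number $D\ge\|z_0-x^*\|$ are given.

**Assumption 2.** The map $F$ is Lipschitz on $\mathbb R^n$ and satisfies (3) with known $s_j$. In particular, it is $s_1$-Lipschitz.

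For example, consider the smoothed penalty equation

$$F(x)=F_0(x)+\sum_{i=1}^r\phi'(f_i(x))\nabla f_i(x).$$

Here $F_0$ is Lipschitz and strongly monotone, the $f_i$ are convex with bounded gradients and Hessians, and $\phi'$ is nonnegative, nondecreasing, bounded and Lipschitz. Then $\sigma_{r+1}(F')$ has a bound independent of $\phi''$, while the stiff directions $\nabla f_i(x)$ change with $x$.

Since stiff directions can move, they cannot be identified once and then removed. Our substitute is the following inequality. We use the convention $\sigma_{n+1}=0$.

**Lemma 1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $\eta$-strongly monotone, with $\sigma_{r+1}(G')\le2\eta$ almost everywhere. Take points $x_1,\dots,x_t$ and weights $\lambda_i>0$ with sum $\Lambda$. Put $g_i=G(x_i)$, let $\bar x,\bar g$ be the weighted means, and set*

$$S=\sum_i\lambda_i(g_i-\bar g)^T(x_i-\bar x).$$

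*If $U$ has columns $u_i=\lambda_i(g_i-\bar g)$, then for every $\beta>0$,*

$$\log\det(I+\beta UU^T)\le2r\log(1+\beta\|U\|_F^2)+1800\,\beta\eta\Lambda S. \tag{5}$$

*Proof.* Write $p_{ij}=(g_i-g_j)^T(x_i-x_j)\ge0$. Expansion gives

$$\tfrac12\sum_{i,j}\lambda_i\lambda_jp_{ij}=\Lambda S. \tag{6}$$

If $S=0$, the points coincide and $U=0$. So assume $S>0$. For a probability vector $\omega$ and any $y$, averaging the inequalities $(G(y)-g_i)^T(y-x_i)\ge0$ gives

$$\Big(G(y)-\sum_i\omega_ig_i\Big)^T\Big(y-\sum_i\omega_ix_i\Big)\ge-\tfrac12\sum_{i,j}\omega_i\omega_jp_{ij}. \tag{7}$$

This is the transportation formula of [4].

Let $\xi$ be uniform on $[-\frac14,\frac14]^t$, let $\bar\xi$ be its $\lambda$-weighted mean, and put

$$\delta_i=\frac{\lambda_i(\xi_i-\bar\xi)}{\Lambda},\qquad a=\sum_i\delta_ig_i=\frac{U\xi}{\Lambda},\qquad b=\sum_i\delta_ix_i.$$

Since $\sum_i\delta_i=0$ and $|\delta_i|\le\lambda_i/(2\Lambda)$,

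$$a^Tb=-\tfrac12\sum_{i,j}\delta_i\delta_jp_{ij}\le\frac S{4\Lambda}.$$

The map $G$ is a bi-Lipschitz bijection of $\mathbb R^n$. Apply (7) with $y=G^{-1}(\bar g+a)$ and $\omega_i=\lambda_i/\Lambda+2\delta_i\in[0,2\lambda_i/\Lambda]$. This yields $a^T(y-\bar x-2b)\le4S/\Lambda$, and hence

$$(U\xi)^T(y-\bar x)\le\tfrac92S.$$

Now replace $y$ by $y(\xi)=G^{-1}(\bar g+e+U\xi/\Lambda)$. For all sufficiently small $e\in\mathbb R^n$, the last inequality holds with $5S$ on the right, uniformly in $\xi$. By Fubini's theorem, we can choose such an $e$ so that, for almost every $\xi$, the map $G$ is differentiable at $y(\xi)$ and satisfies the singular value bound there. Write $Y=G'(y(\xi))^{-1}$. Integration by parts in each $\xi_i$ gives

$$\frac1\Lambda\,\mathbb E\sum_i\frac12\Big(\frac1{16}-\xi_i^2\Big)u_i^TYu_i=\mathbb E\,(U\xi)^T(y(\xi)-\bar x)\le5S.$$

Every summand is nonnegative. For the random set $A=\{i:|\xi_i|\le\frac18\}$, it follows that

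$$\mathbb E\sum_{i\in A}u_i^TYu_i\le214\,\Lambda S. \tag{8}$$

There is a subspace of dimension $n-r$ on which $\|G'h\|\le2\eta\|h\|$. For $v=G'h$ in its image,

$$v^TYv=h^TG'h\ge\|v\|^2/(4\eta).$$

The symmetric part of $Y$ is positive semidefinite. By the Courant–Fischer theorem, it therefore dominates $\Pi/(4\eta)$ for some orthogonal projector $\Pi$ of rank $n-r$. Let $U_A$ consist of the columns indexed by $A$. The Eckart–Young theorem and (8) give

$$\mathbb E\sum_{j>r}\sigma_j(U_A)^2\le\mathbb E\|\Pi U_A\|_F^2\le856\,\eta\Lambda S.$$

Consequently,

$$\mathbb E\log\det(I+\beta U_AU_A^T)\le r\log(1+\beta\|U\|_F^2)+856\,\beta\eta\Lambda S.$$

The function $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices. Since $A$ and its complement have the same distribution, (5) follows. □

To use Lemma 1, a method must keep $S$ small. We start from the center of gravity method [9] with a Gaussian measure and add two devices. The first is an exponential reweighting, as in online learning, where log-determinant potentials are also standard [6]. The second is a line search between the current center and the mean of the earlier points. Searches of this form occur in accelerated minimization [3]. Here the two devices control the two halves of each product $p_{ij}$.

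Fix $r\in\{0,\dots,n\}$ and set

$$L=s_{r+1},\qquad W=1+s_1/L,\qquad K=C_0(r+1)\log((r+1)W).$$

We use the absolute constants

$$\tau=10^{-4},\qquad\alpha=36/\tau^2,\qquad q=10^7\alpha.$$

The absolute constant $C_0$ is chosen in Lemma 5, and is large enough that $K\ge q$. We make no attempt to optimize these values.

For a given $z$, the inner method approximates the zero $\hat x$ of

$$\Phi(x)=x-z+\frac{F(x)}{qL}. \tag{9}$$

This map is $1$-strongly monotone and $W$-Lipschitz.

**Algorithm 1**

**Data:** A point $y$ and a radius $\rho>0$ with $\|y-\hat x\|\le\rho$.

**Initialization:** Let $\nu_0$ be the Gaussian measure with mean $y$ and covariance $\rho^2I/K$. Set $a_0=y$ and $t=1$.

1. Compute the mean $c_t$ and covariance $\Sigma_t$ of the probability measure proportional to $\nu_{t-1}$.
2. Find $x_t$ on the segment $[a_{t-1},c_t]$ such that $v_t=\Phi(x_t)$ satisfies
$$\max\{v_t^T(x_t-a_{t-1}),\ v_t^T(x_t-c_t)\}\le\frac{\tau\rho^2}{16K}. \tag{10}$$
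If $v_t=0$, return $x_t$.
3. Set
$$\lambda_t=\min\Big\{\frac1{100\sqrt{v_t^T\Sigma_tv_t}},\ \frac{8K}{q\rho^2}\Big\},\qquad d_t(x)=\lambda_tv_t^T(x_t-x).$$
4. Obtain $\nu_t$ by multiplying $\nu_{t-1}$ by $e^{d_t(x)}\mathbf 1\{d_t(x)\ge-\tau\}$.
5. Set $\Lambda_t=\sum_{i\le t}\lambda_i$ and $a_t=\sum_{i\le t}\lambda_ix_i/\Lambda_t$. If $\Lambda_t\ge8K/\rho^2$, return $a_t$. Otherwise increase $t$ and go to step 1.

For step 2, consider the nondecreasing function

$$\varphi(\theta)=\Phi\big(a_{t-1}+\theta(c_t-a_{t-1})\big)^T(c_t-a_{t-1}),\qquad\theta\in[0,1].$$

Take $\theta=0$ if $\varphi(0)\ge0$, and otherwise $\theta=1$ if $\varphi(1)\le0$. In the remaining case, bisect until $|\varphi(\theta)|\le\tau\rho^2/(16K)$. This gives (10) after

$$O\big(\log(2+WK\|c_t-a_{t-1}\|^2/\rho^2)\big) \tag{11}$$

evaluations. No other step evaluates $F$.

The outer method is an inexact proximal point iteration [15].

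**Algorithm 2**

**Data:** The point $z_0$, the bound $D$, and $\epsilon\in(0,D/2]$.

**Initialization:** Set $\chi=\mu/(qL)$, $D_0=D$ and $k=0$.

1. Form (9) with $z=z_k$. Starting from $y=z_k$ and $\rho=D_k$, run Algorithm 1 a total of $\lceil\log_2(4/\chi)\rceil$ times. Each new run starts from the previous output with half the previous radius. Call the last output $z_{k+1}$.
2. Set $D_{k+1}=(1-\chi/4)D_k$. If $D_{k+1}\le\epsilon$, return the projection of $z_{k+1}$ onto $\mathcal C$. Otherwise increase $k$ and go to step 1.

## 3 Convergence report

We first analyze Algorithm 1. Replacing $\Phi(x)$ by $\Phi(\rho x)/\rho$, we may assume that $\rho=1$. For every completed iteration $t$, define

$$Z_t=\nu_t(\mathbb R^n),\qquad R_t(x)=\sum_{i\le t}d_i(x),\qquad S_t=R_t(a_t),$$

$$J_t=\log\det\Big(I+\frac\alpha K\sum_{i\le t}\lambda_i^2v_iv_i^T\Big).$$

The function $R_t$ is affine, $J_t$ is nondecreasing in $t$, and $\Lambda_t\le16K$. Also, $S_t$ is the quantity $S$ of Lemma 1 formed with $\Phi$ in place of $G$. Strong monotonicity and (6) give

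$$d_i(\hat x)\ge\lambda_i\|x_i-\hat x\|^2,\qquad S_t\ge\sum_{i\le t}\lambda_i\|x_i-a_t\|^2. \tag{12}$$

Each $\nu_t$ is a finite log-concave measure with positive density near $\hat x$. Thus the algorithm is well defined.

**Lemma 2.** *The masses satisfy $\log Z_t\le K/2-0.35\,t$.*

*Proof.* We use three facts from [11, Section 5]. If a real random variable $\zeta$ has a log-concave density, mean zero and variance one, then its density is at most one,

$$\Pr(\zeta\ge0)\le1-1/e,\qquad\text{and}\qquad\Pr(|\zeta|>s)\le e^{1-s}\quad(s\ge0).$$

It follows that $\Pr(\zeta\ge-0.02)\le0.653$ and $\mathbb E(e^{|\zeta|/100}-1)\le0.028$.

Let $X$ have law $\nu_{t-1}/Z_{t-1}$. By (10), $d_t(X)\le\theta\zeta+\tau$, where $\zeta$ is the standardized version of $v_t^T(c_t-X)$ and $0<\theta\le1/100$. Hence $Z_t/Z_{t-1}\le1.028\,e^\tau<1.03$ at every iteration.

When the first term attains the minimum in step 3, we have $\theta=1/100$, and

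$$\frac{Z_t}{Z_{t-1}}\le e^\tau\,\mathbb E\big[e^{\zeta/100}\mathbf 1\{\zeta\ge-0.02\}\big]\le e^\tau(0.653+0.028)<0.7.$$

By the stopping rule, the second term attains the minimum at most $q$ times. Therefore

$$\log Z_t\le t\log0.7+q\log(1.03/0.7)\le-0.35\,t+K/2.\qquad\square$$

Next, a lower bound on the mass controls both the number of iterations and the centers.

**Lemma 3.** *Let $c=c_{t+1}$ be the mean of $\nu_t/Z_t$. Then*

$$R_t(\hat x)+t/3\le K+J_t/2, \tag{13}$$

$$K\|c-\hat x\|^2\le4(K+J_t),\qquad R_t(c)\le5K+3J_t. \tag{14}$$

*Proof.* Put $\Psi(x)=R_t(x)-\frac K2\|x-y\|^2$ and

$$B=\{\xi:|\lambda_iv_i^T\xi|\le\tau/2\text{ for all }i\le t\}.$$

Suppose that $d_i(x)\ge-\tau/2$ for all $i\le t$. Then $x+B$ lies in the support of $\nu_t$. On this set, $\Psi(x+\xi)$ equals $\Psi(x)-\frac K2\|\xi\|^2$ plus a linear function of $\xi$. Pairing $\xi$ with $-\xi$ gives

$$Z_t\ge e^{\Psi(x)}\gamma(B),$$

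where $\gamma$ is the centered Gaussian measure with covariance $I/K$.

Let $\tilde\gamma$ be the centered Gaussian measure with inverse covariance $KI+\alpha\sum_i\lambda_i^2v_iv_i^T$. Comparing densities gives $\gamma(B)\ge e^{-J_t/2}\tilde\gamma(B)$. Under $\tilde\gamma$, each $\lambda_iv_i^T\xi$ has variance at most $1/\alpha=(\tau/6)^2$. Each slab defining $B$ thus has probability at least $0.997$.

Šidák's inequality [16] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. We conclude that

$$\Psi(x)\le\log Z_t+J_t/2+0.01\,t. \tag{15}$$

Taking $x=\hat x$ and using Lemma 2 proves (13).

For $f(x)=K(c-y)^T(x-y)$, Jensen's inequality gives

$$e^{K\|c-y\|^2/2}=\int e^f\,d\nu_0\ge\int e^{f-R_t}\,d\nu_t\ge Z_t\,e^{f(c)-R_t(c)}.$$

Thus $\Psi(c)\ge\log Z_t$. Moreover, $\Psi(\hat x)\ge-K/2$ by (12).

Since $d_i(c)\ge-\tau$ and $d_i(\hat x)\ge0$, inequality (15) applies at $m=(c+\hat x)/2$. On the other hand,

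$$\Psi(m)=\frac{\Psi(c)+\Psi(\hat x)}2+\frac K8\|c-\hat x\|^2.$$

Combining these relations with Lemma 2, we obtain

$$\frac K8\|c-\hat x\|^2\le\frac12\log Z_t+0.01\,t+\frac{J_t}2+\frac K4\le\frac{K+J_t}2.$$

Finally, $R_t(\hat x)\ge0$, and $2\Psi(m)\le K+J_t$ by (15). Hence

$$R_t(c)\le2R_t(m)=2\Psi(m)+K\|m-y\|^2\le K+J_t+2K+\frac K2\|c-\hat x\|^2\le5K+3J_t.\qquad\square$$

The line search transfers the last estimate from the centers to the weighted means.

**Lemma 4.** *For every completed iteration, $S_t\le6K+3J_t$.*

*Proof.* We have $S_1=0$. For $t\ge2$, separating the pairs that contain $t$ in (6) gives

$$\Lambda_tS_t=\Lambda_{t-1}S_{t-1}+\lambda_t\big[R_{t-1}(x_t)+\Lambda_{t-1}v_t^T(x_t-a_{t-1})\big].$$

Since $x_t\in[a_{t-1},c_t]$ and $R_{t-1}$ is affine,

$$R_{t-1}(x_t)\le\max\{S_{t-1},R_{t-1}(c_t)\}.$$

It follows from (10) that

$$S_t\le\max\{S_{t-1},R_{t-1}(c_t)\}+\frac{\tau\lambda_t}{16K}.$$

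Induction, (14) and $\Lambda_t\le16K$ now give $S_t\le5K+3J_t+\tau$. □

Lemma 4 bounds $S_t$ in terms of $J_t$. Lemma 1 gives a bound in the opposite direction, with a coefficient small enough to close the argument.

**Lemma 5.** *If $C_0$ is a sufficiently large absolute constant, Algorithm 1 returns a point within $\rho/2$ of $\hat x$. It uses $O((r+1)\log^2((r+1)W))$ evaluations.*

*Proof.* Set $\eta=1/q$ and $G(x)=\Phi(x)-(1-\eta)x$. Then $G$ is $\eta$-strongly monotone and $W$-Lipschitz, and $\sigma_{r+1}(G')\le2\eta$ almost everywhere. Its quantity $S$ in Lemma 1 is at most $S_t$. With bars denoting weighted means,

$$\lambda_iv_i=\lambda_i(g_i-\bar g)+\lambda_i\bar v+(1-\eta)\lambda_i(x_i-a_t).$$

Let $U_1,U_2,U_3$ be the matrices whose columns are these three terms, and put $\beta=3\alpha/K$. Then $\beta\Lambda_t\le48\alpha$. Monotonicity and subadditivity of the log-determinant give

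$$J_t\le\sum_{k=1}^3\log\det(I+\beta U_kU_k^T).$$

From (12) and the bound $\lambda_i\le8K/q$, we obtain

$$\begin{aligned}
\beta\|U_1\|_F^2&\le\beta\Lambda_t\sum_i\lambda_i\|g_i-G(a_t)\|^2\le48\alpha W^2S_t,\\
\beta\|U_2\|_F^2&\le\beta\Lambda_t\sum_i\lambda_i\|v_i\|^2\le48\alpha W^2R_t(\hat x),\\
\beta\|U_3\|_F^2&\le24\alpha S_t/q.
\end{aligned}$$

Apply Lemma 1 to $U_1$. The matrix $U_2$ has rank at most one. For $U_3$, use $\log\det(I+X)\le\operatorname{tr}X$. Both $S_t$ and $R_t(\hat x)$ are at most $6K+3J_t$, and $(1800\cdot48+24)\alpha/q<1/100$. Therefore

$$J_t\le(2r+1)\log\big(1+48\alpha W^2(6K+3J_t)\big)+\frac{6K+3J_t}{100}.$$

If $J_t>K$, this implies

$$\frac{J_t}{\log(1+432\alpha W^2J_t)}\le\frac{2r+1}{0.91}.$$

The left side increases with $J_t$. For a sufficiently large absolute $C_0$, it already exceeds the right side at $J_t=K$. Hence $J_t\le K$ throughout.

By (13), at most $4.5K$ iterations are completed, and $R_t(\hat x)\le1.5K$. A stop in step 2 returns $\hat x$ itself. At a stop in step 5, (12) gives

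$$\|a_t-\hat x\|^2\le\frac{R_t(\hat x)}{\Lambda_t}\le\frac{1.5}8<\frac14.$$

By (14), all centers lie within distance $3$ of $\hat x$. So do all $x_t$ and $a_t$, which are convex combinations of centers. By (11), each line search costs $O(\log(WK))=O(\log((r+1)W))$ evaluations. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le D/2$. For every $r\in\{0,\dots,n\}$, Algorithm 2 returns $x\in\mathcal C$ with $\|x-x^*\|\le\epsilon$ and $\|F(x)\|\le s_1\epsilon$. The number of evaluations is*

$$O\Big((r+1)\frac L\mu\,\log\frac{2L}\mu\,\log^2((r+1)W)\,\log\frac D\epsilon\Big). \tag{16}$$

*If $j=r+1$ attains the minimum in (4), this number is*

$$O\Big(Q\,\log^3\frac{2s_1}\mu\,\log\frac D\epsilon\Big).$$

*Proof.* Suppose that $\|z_k-x^*\|\le D_k$, and let $\hat x$ be the zero of (9) for $z=z_k$. Since $z_k-\hat x=F(\hat x)/(qL)$, inequality (2) gives

$$(z_k-\hat x)^T(\hat x-x^*)\ge\chi\|\hat x-x^*\|^2.$$

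Consequently, $\|z_k-\hat x\|\le D_k$ and $\|\hat x-x^*\|\le D_k/(1+\chi)\le(1-\chi/2)D_k$. Lemma 5 gives $\|z_{k+1}-\hat x\|\le\chi D_k/4$, so $\|z_{k+1}-x^*\|\le D_{k+1}$. The final projection does not increase the distance to $x^*\in\mathcal C$.

There are $O(\chi^{-1}\log(D/\epsilon))$ outer iterations, each with $O(\log(2L/\mu))$ calls to Algorithm 1. This proves (16). For a minimizing index, $r+1\le Q\le s_1/\mu$ and $W\le2s_1/\mu$, which gives the last assertion. □

## 4 Results on worst-case systems

We now show that the product $js_j$ in (4) cannot be improved by more than logarithmic factors.

### 4.1 First result: Strongly monotone systems

The construction is a monotone map on $\mathbb R^{N+1}$ that reveals one coordinate per evaluation. Unlike the usual linear chains, its Jacobian has singular values whose sum is only $O(\log N)$.

Let $N\ge2$, $\vartheta=N^{-3}$ and $\ell=2+\log(1+2/\vartheta)$. For $T\in\mathbb R^N$, set

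$$T_0=1,\qquad T_{N+1}=0,\qquad w_i=T_i-T_{i+1}\quad(0\le i\le N).$$

Let $\Omega$ be the open convex set on which all $T_i>-\vartheta$ and all $w_i>-2\vartheta$. It contains $0$. On $\Omega$ we have $T_i\le1+2N\vartheta$, so all $T_i$ and $w_i$ are at most $2$. For $w>-2\vartheta$, define

$$h(w)=\int_0^w\log\Big(1+\frac s{4\vartheta}\Big)ds,\qquad b(w)=-\frac{\max\{0,-\vartheta-w\}^2}{w+2\vartheta}.$$

Then $|h'|\le\ell-2$ on $(-2\vartheta,2]$. The function $b$ is $C^1$ and nondecreasing, vanishes on $[-\vartheta,\infty)$, and tends to $-\infty$ at $-2\vartheta$.

Define $P:\Omega\to\mathbb R^N$ by

$$P_i(T)=2\ell w_i-h(w_i)+E_i-E_{i-1}+\frac1N\log\Big(1+\frac{T_i}\vartheta\Big),\qquad E_i=T_{i+1}h'(w_i)+b(w_i).$$

For $x=(x_0,\dots,x_N)$, define

$$H(x)=-(w_0,\dots,w_N),\quad\text{where $T$ solves } P_i(T)=x_{i-1}-x_i,\ \ 1\le i\le N. \tag{17}$$

**Lemma 6.** *The map $H$ is well defined, $C^1$ and monotone on $\mathbb R^{N+1}$. Moreover:*

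*(a) $\sum_j\sigma_j(H'(x))\le9\ell$ for all $x$.*

*(b) If $x_i=0$ for all $i\ge k$, then $H_i(x)=0$ for all $i>k$.*

*(c) Let $\mu_0=1/(60\ell(N+1))$, and let $x^\sharp$ be the zero of $H(x)+\mu_0x$. Then $x^\sharp\ne0$. If $x_i=0$ for all $i\ge k$, where $k\le(N+1)/2$, then $\|x-x^\sharp\|>\|x^\sharp\|/2$.*

*Proof.* For $\delta\in\mathbb R^N$, put $\delta_0=\delta_{N+1}=0$ and $\omega_i=\delta_i-\delta_{i+1}$. Summation by parts and the identity $2\sum_i\omega_i\delta_i=\sum_i\omega_i^2$ give

$$\delta^TP'(T)\delta=\sum_{i=0}^N\big[\ell-h'(w_i)+T_{i+1}h''(w_i)+b'(w_i)\big]\omega_i^2+\sum_{i=1}^N\frac{\delta_i^2}{N(T_i+\vartheta)}.$$

The bracket is at least

$$2+\frac{T_{i+1}}{w_i+4\vartheta}\ge\frac{T_i+6\vartheta}{w_i+4\vartheta}.$$

In the last sum, assign half of each term to each adjacent $\omega_i$. The Cauchy–Schwarz inequality and $T_{i+1}<T_i+2\vartheta$ then yield

$$\delta^TP'(T)\delta\ge\sum_{i=0}^N\gamma_i\omega_i^2,\qquad\gamma_i=\frac{T_i+6\vartheta}{w_i+4\vartheta}+\frac1{4N(T_i+2\vartheta)}>0. \tag{18}$$

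Thus $P$ is an injective local diffeomorphism.

In $T^TP(T)$, all terms are bounded on $\Omega$ except

$$\frac1N\sum_{i=1}^NT_i\log\Big(1+\frac{T_i}\vartheta\Big)+(w_0-1)b(w_0)+\sum_{i=1}^Nw_ib(w_i).$$

These summands are nonnegative, and their sum tends to infinity at the boundary of $\Omega$. Since $\Omega$ is bounded, $P$ is proper. Its image is open and closed, hence equal to $\mathbb R^N$. So $H$ is well defined and $C^1$.

Given a direction $\xi$, let $\delta$ be the derivative of $T$ in (17) along $\xi$. Then $g=H'(x)\xi$ equals $-\omega$, and

$$g^T\xi=\sum_{i=1}^N\delta_i(\xi_{i-1}-\xi_i)=\delta^TP'(T)\delta\ge g^T\Gamma g, \tag{19}$$

where $\Gamma=\operatorname{diag}(\gamma_i)$. This proves monotonicity.

(a) By (19), $\|\Gamma^{1/2}g\|\le\|\Gamma^{-1/2}\xi\|$. Hence $H'=\Gamma^{-1/2}X\Gamma^{-1/2}$ with $\|X\|\le1$, and

$$\sum_j\sigma_j(H')\le\|\Gamma^{-1/2}\|_F^2=\sum_i\gamma_i^{-1}.$$

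If $T_i<N^{-2}$, then $\gamma_i^{-1}\le8/N$. Such indices contribute at most $12$ in total.

For the others, put $A_i=T_i+4\vartheta(N+2-i)$. This sequence decreases from $A_0\le3$ to $A_{N+1}=4\vartheta$, because $A_i-A_{i+1}=w_i+4\vartheta>0$. If $T_i\ge N^{-2}$, then $A_i\le9T_i$, so

$$\gamma_i^{-1}\le9\,\frac{A_i-A_{i+1}}{A_i}\le9\log\frac{A_i}{A_{i+1}}.$$

These indices contribute at most $9\log(3/(4\vartheta))\le9(\ell-2)$. This proves (a).

(b) Restrict $T$ to the slice $T_{k+1}=\dots=T_N=0$. The properness argument applies on this slice, so the first $k$ equations of (17) have a solution there. At that solution, $w_i=0$ for $i>k$ and $w_k=T_k>-\vartheta$. Hence $E_i=0$ for $i\ge k$, and $P_i(T)=0=x_{i-1}-x_i$ for $i>k$. The point therefore solves all of (17), and (b) follows.

(c) Take $T_i^\circ=1-i/(N+1)$, so that every $w_i^\circ=1/(N+1)$. Set $y_j=-\sum_{i=1}^jP_i(T^\circ)$. In this sum, the terms $2\ell w_i-h(w_i)$ contribute a number in $[0,2\ell]$. The terms $E_i-E_{i-1}$ contribute a number in $[-\ell,0]$, and the logarithms one in $[0,\ell]$. Thus $|y_j|\le3\ell$.

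Let $x^\circ=w^\circ/\mu_0$, whose entries all equal $60\ell$. By (17), $H(x^\circ+y)=-w^\circ$, so

$$H(x^\circ+y)+\mu_0(x^\circ+y)=\mu_0y.$$

Strong monotonicity gives $\|x^\circ+y-x^\sharp\|\le\|y\|$. Hence $\|x^\sharp-x^\circ\|\le2\|y\|\le\|x^\circ\|/10$. If at least half of the entries of $x$ vanish, then

$$\|x-x^\sharp\|\ge(2^{-1/2}-0.1)\|x^\circ\|>0.55\|x^\circ\|\ge\|x^\sharp\|/2.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, numbers $s_1\ge\dots\ge s_n\ge\mu>0$, a point $z_0$ and $D>0$. Consider any deterministic method that makes fewer than $cQ/\log^2(2Q)$ evaluations. There is a $C^1$ map satisfying Assumptions 1 and 2, with $\mathcal C=\mathbb R^n$, for which its output $x$ has $\|x-x^*\|>D/2$.*

*Proof.* Take $z_0=0$. At least one evaluation is needed, because a single output cannot serve both maps $\mu(x\pm De_1)$. By decreasing $c$, we may therefore assume that $Q$ exceeds any fixed constant. Choose the largest $N\ge2$ such that

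$$1080\,\ell^2(N+1)\le Q. \tag{20}$$

Since $\ell=O(\log N)$, we have $N=\Omega(Q/\log^2(2Q))$. Also, $n\ge Q-1\ge2N+2$.

Put $a=D/\|x^\sharp\|$ and $\tilde H(x)=(\mu a/\mu_0)H(x/a)$. For a matrix $V$ with orthonormal columns $V_0,\dots,V_N\in\mathbb R^n$, define

$$F(x)=V\tilde H(V^Tx)+\mu x. \tag{21}$$

This map is $\mu$-strongly monotone, and its zero $x^*=aVx^\sharp$ has norm $D$. For $j\le N+1$, Lemma 6(a) and (20) give

$$\sigma_j(F')\le\mu+\frac{540\,\mu\ell^2(N+1)}j\le\frac{\mu Q}j\le s_j.$$

For $j>N+1$, we have $\sigma_j(F')\le\mu\le s_j$, because $F'-\mu I$ has rank at most $N+1$. So both assumptions hold.

It remains to choose $V$, which we do by the resisting oracle argument of [13]. Let $y_0,\dots,y_{k-1}$ be the queries and $y_k$ the output, where $k\le(N+1)/2$. Once $y_i$ is known, choose a unit vector $V_i$ orthogonal to $y_0,\dots,y_i$ and to the earlier columns. At the end, choose the remaining orthonormal columns orthogonal to all of $y_0,\dots,y_k$. The bound on $n$ allows these choices.

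The entries of $V^Ty_i$ with index at least $i$ vanish. By Lemma 6(b), $F(y_i)$ depends only on $V_0,\dots,V_i$. Thus each reply can be given when it is requested, and it agrees with the final map. Lemma 6(c) gives

$$\|y_k-x^*\|\ge\|V^Ty_k-ax^\sharp\|>D/2.\qquad\square$$

**Example 1.** Let $s_j=\max\{\mu,Mj^{-p}\}$, where $p\ge0$ and $n\ge M/\mu\ge1$. If $p>1$, then $Q$ is of order $(M/\mu)^{1/p}$. If $p\le1$, then $Q=M/\mu$. So polynomial decay of the singular values improves the exponent of the condition number exactly when it is faster than $1/j$.

### 4.2 Second result: Monotone systems

Without strong monotonicity, we measure accuracy by the residual.

**Corollary 1.** *Let $\mathcal C=\mathbb R^n$, $s_1\ge\dots\ge s_n\ge s_{n+1}=0$, and $0<\epsilon<s_1D/2$. Consider the Lipschitz monotone maps that satisfy (3) with these bounds and have a zero within distance $D$ of $z_0$. Put*

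$$Q_\epsilon=\min_{1\le j\le n+1}j\max\Big\{1,\frac{s_jD}{2\epsilon}\Big\}.$$

*The optimal deterministic worst-case number of evaluations needed to find $x$ with $\|F(x)\|\le\epsilon$ is*

$$\Omega\Big(\frac{Q_\epsilon}{\log^2(2Q_\epsilon)}\Big)\qquad\text{and}\qquad O\Big(Q_\epsilon\log^4\frac{s_1D}\epsilon\Big).$$

*Proof.* For the upper bound, take $\mu=\epsilon/(2D)$, and let $x_\mu$ be the zero of $F(x)+\mu(x-z_0)$. Monotonicity gives $\|x_\mu-z_0\|\le D$, so $\|F(x_\mu)\|\le\epsilon/2$. The regularized map satisfies (3) with bounds $s_j+\mu$, and its value of $Q$ is at most $5Q_\epsilon$. Apply Theorem 1 with distance tolerance $\epsilon/(2s_1)$.

For the lower bound, the two maps $s_1e_1e_1^T(x-z_0\pm De_1)$ show that one evaluation is needed. So assume that $Q_\epsilon$ is large. Repeat the proof of Theorem 2 with $\mu=2\epsilon/D$ and $Q=Q_\epsilon$, replacing the term $\mu x$ in (21) by $\mu VV^Tx$.

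The singular values now vanish for $j>N+1$. For $j\le N+1$, they are at most $\mu Q_\epsilon/j$. This is at most $s_j$ by the definition of $Q_\epsilon$, since $j<Q_\epsilon$. The resisting oracle is unchanged, and the output satisfies

$$\|F(y_k)\|\ge\mu\|V^Ty_k-ax^\sharp\|>\mu D/2=\epsilon.\qquad\square$$

## 5 Conclusion

For strongly monotone systems on $\mathbb R^n$ with global bounds $s_j$ on the singular values of the Jacobian, the deterministic cost of halving the error bound is $\min_jjs_j/\mu$ evaluations, up to logarithmic factors. A clustered spectrum therefore helps without symmetry, fixed singular vectors or continuity of the Jacobian. The size of the outliers enters only through logarithms, but their number multiplies the cost.

The result concerns evaluations of $F$. Algorithm 1 uses exact moments of log-concave measures and has very large constants, so it is not proposed as a practical replacement for CG-type schemes. Whether a method with inexpensive iterations attains the same bound remains open, as do the exact logarithmic factors and the randomized complexity.
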